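# Clean Writing on Dirty Paper with Several Writers: Time Division Is Nearly Optimal under the Worst Relabeling of the Output

Claude

*Autonomous unpublished manuscript*

*Abstract*—A single transmitter that knows the state of a deterministic channel non-causally loses nothing when its receiver is uninformed. We ask how much of this survives on a deterministic Multiple Access Channel (MAC) with $K$ independent messages and input alphabets of size at most $q$. The output is relabeled by an i.i.d. state that all transmitters know non-causally and the receiver does not know. For every such MAC, the rates that survive all relabelings form the time-division region, to within $2\log(K\lceil\log q\rceil)+5$ bits per user. For fixed $K$, the largest surviving sum-rate gain over time division is $\log\log q-\log\log\log q+O(1)$. When the output is the $q$-ary input tuple relabeled by a uniformly random permutation, the sum capacity is $\log q+o(1)$ for fixed $K$, against $K\log q$ with an informed receiver. Hence informing the receiver of a deterministic MAC with a common state can multiply its sum capacity by nearly $K$, and never by more than $K$.

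## I. INTRODUCTION

Gel'fand and Pinsker [1] found the capacity of a channel with non-causal Channel State Information (CSI) at the transmitter. Costa [2] showed that, for Gaussian noise and additive Gaussian interference, the receiver has no need of the CSI. The same is true of the Gaussian MAC when every transmitter knows the interference [3]. Khosravi-Farsani and Marvasti [4] observed this property for all deterministic single-user channels and called it *clean writing on dirty paper*. They extended it to the orthogonal deterministic MAC and to the deterministic broadcast channel with private messages. They asked whether it holds for the general deterministic MAC, and suggested that it is a general feature of deterministic receivers. Lapidoth and Wang [5] confirmed it for the deterministic receiver of the semi-deterministic broadcast channel.

Losses on noiseless channels are known when the CSI is split between the transmitters [6], and when one message must reach receivers with different interferences [7]. Outer bounds for a MAC with one uninformed transmitter appear in [8], [9]. These arguments do not address a deterministic MAC whose transmitters all know the whole state. There, letting the transmitters cooperate removes the loss altogether, and so does informing the receiver.

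In this paper, we start from an arbitrary deterministic MAC and let the state relabel its output reversibly. An informed receiver is unaffected, and by [4] so is a single transmitter. We ask *which rates are achievable with an uninformed receiver, whatever the relabeling*. The answer is time division, up to a doubly logarithmic term. For the sum rate and a fixed number of users, we find the largest value of this term to within a constant. For the channel that delivers all its inputs, we find the capacity region under a uniformly random relabeling to within a vanishing gap.

It follows that the question of [4] has a negative answer even for a common state, and that the extremal gain from CSI at the receiver is a factor of $K$. For noisy channels this gain is unbounded already with one user [10]. Yao and Jafar [11] obtained the extremal factor $K$ for a different resource, non-signaling assistance on a MAC without state. Their converse starts from the single-letter capacity formula, and no such formula is available to us.

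Our converse encodes many combinations of messages against one state sequence. It is related to the converse of [7], which bounds the joint entropy of several outputs, and to the use of copies of random variables in [12]. Section II gives the results, and the longer proofs are in the Appendix.

## II. MAIN RESULTS

All alphabets are finite, logarithms are to base 2, $[a]=\{1,\dots,a\}$, and $K\ge2$. The tuple $X_{-k}$ contains all inputs except $X_k$. Constants in $O_K(\cdot)$ depend only on $K$.

### A. The deterministic MAC with common CSI

*Definition:* A deterministic MAC with common CSI has output $Y=F(X_1,\dots,X_K,S)$, where the state is i.i.d. over time. The messages $M_1,\dots,M_K$ are independent, uniform and independent of $S^n$. Transmitter $k$ sends a function of $(M_k,S^n)$. There are no cost constraints. The capacity region for vanishing average error is denoted by $\mathcal C$ when the receiver sees $Y^n$, and by $\mathcal C^+$ when it sees $(Y^n,S^n)$.

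Let $m_k(s)$ be the largest number of outputs that user $k$ can produce in state $s$ with the other inputs held fixed. Put $c_k=\mathbb E\log m_k(S)$.

***Proposition 1:*** *For every probability vector $\lambda$, we have $(\lambda_1c_1,\dots,\lambda_Kc_K)\in\mathcal C$. Moreover, $\frac1K\mathcal C^+\subseteq\mathcal C$.*

*Proof:* Let the other users send inputs that attain $m_k(S)$. User $k$ then has a deterministic single-user channel, whose capacity is $\max_{P_{X_k|S}}H(Y|S)=c_k$ [1], [4]. Time division gives the first claim. With an informed receiver, Fano's inequality gives $nR_k\le H(Y^n|S^n,M_{-k})+o(n)\le nc_k+o(n)$. Taking $\lambda$ uniform gives the second claim. ∎

### B. The rates that survive every relabeling

*Definition:* A *clean MAC* is a map $f:\mathcal X_1\times\dots\times\mathcal X_K\to\mathcal Z$. *Reversible dirt* consists of a state $S$ and injective maps $\pi_s:\mathcal Z\to\mathcal Y$. It yields the deterministic MAC with common CSI

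$$Y=\pi_S\big(f(X_1,\dots,X_K)\big).\tag{1}$$

The *dirt-proof region* $\mathcal C_*(f)$ is the intersection of the regions $\mathcal C$ of (1) over all reversible dirt. The dirt is *uniform* if $\pi_S$ is a uniformly random permutation of $\mathcal Z$. In that case we write $\mathcal C_u(f)$ for $\mathcal C$.

For every reversible dirt, $\mathcal C^+$ is the ordinary capacity region of $f$. Also, $m_k(s)=m_k$ depends only on $f$. We write $m=\max_km_k$, assume $|\mathcal X_k|\le q$ with $q\ge2$, and put $\ell=\lceil\log q\rceil$. For $\gamma\ge0$, define

$$\mathcal T_\gamma(f)=\bigcup_{\lambda}\big\{R\in\mathbb R_+^K:\ R_k\le\lambda_k\log m_k+\gamma\ \text{ for all }k\big\},\tag{2}$$

where $\lambda$ ranges over probability vectors. Thus $\mathcal T_0(f)$ is the time-division region, and its largest sum rate is $\log m$.

***Theorem 1:*** *For every clean MAC $f$,*

$$\mathcal T_0(f)\subseteq\mathcal C_*(f)\subseteq\mathcal C_u(f)\subseteq\mathcal T_\gamma(f),\qquad\gamma=2\log(K\ell)+5.\tag{3}$$

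*Proof:* The first two inclusions follow from Proposition 1 and the definitions. The third is proved in the Appendix. ∎

A doubly logarithmic gap is unavoidable. For the sum rate, we can determine it to within a constant.

***Theorem 2:*** *For every clean MAC $f$ and every $R\in\mathcal C_u(f)$,*

$$\sum_kR_k\le\log\frac{K^2m\ell}{\log(K^2m\ell)}+7.\tag{4}$$

*Moreover, for fixed $K$ and $q\to\infty$,*

$$\sup_f\Big(\max_{R\in\mathcal C_*(f)}\sum_kR_k-\log m\Big)=\log\log q-\log\log\log q+O_K(1),\tag{5}$$

*where the supremum is over clean MACs with input alphabets of size at most $q$. The same holds with $\mathcal C_u$ in place of $\mathcal C_*$.*

*Proof:* See the Appendix. ∎

### C. The lossless MAC

*Definition:* The *lossless MAC* is the identity map $f$ on $[q]^K$. Under uniform dirt, the channel at each time is a uniformly random bijection of $[q]^K$, and $\mathcal C^+=[0,\log q]^K$.

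***Theorem 3:*** *Let $C_\Sigma$ be the sum capacity of the lossless MAC under uniform dirt. For all $K,q\ge2$,*

$$\log q<C_\Sigma\le\log q+2\log K+7.\tag{6}$$

*For fixed $K$ and $q\to\infty$,*

$$C_\Sigma\le\log q+O_K\big(q^{-\delta/4}\log q\big),\qquad\delta=\frac1{(K+1)(K+2)}.\tag{7}$$

*Hence the capacity region is the simplex $\sum_kR_k\le\log q$ up to a gap that tends to zero.*

*Proof:* See the Appendix. ∎

***Corollary:*** *Over all $K$-user deterministic MACs with common CSI and positive sum capacity, the supremum of the ratio between the sum capacities with and without CSI at the receiver is $K$.*

*Proof:* Combine Proposition 1 with (6), and let $q\to\infty$. ∎

*Remarks:*

1. Large input alphabets are not needed for a large loss. With binary inputs, (6) allows at most $2\log K+8$ bits, whereas an informed receiver obtains $K$ bits.

2. The outer bound of [4, Theorem 1] detects no loss on this channel. Take $K=2$ and $S_1=S_2=S$ there, choose the inputs so that $Y$ is uniform and independent of $S$, and set $(V_1,V_2)=Y$. The resulting region is all of $[0,\log q]^2$.

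### D. A converse by replication

All the outer bounds above come from one inequality. Fix a code of length $n$.

*Definition:* An *$(a,b)$-replication* consists of a list $M_k[1],\dots,M_k[a]$ of independent uniform messages for each user $k$, together with index vectors $J^{(1)},\dots,J^{(b)}\in[a]^K$, which may be random. The $K$ lists, the collection of indices and $S^n$ are mutually independent.

*Replica $j$* is the transmission of the messages $M^{(j)}_k=M_k[J^{(j)}_k]$. All replicas use the same code and the same $S^n$. Denote the clean and the actual output sequences of replica $j$ by $Z^{(j)}$ and $Y^{(j)}$. Time $t$ is *old* for replica $j$ if $Z^{(j)}_t=Z^{(i)}_t$ for some $i<j$, and *new* otherwise. Set

$$V^{(j)}_t=\begin{cases}Z^{(j)}_t,&t\text{ old for replica }j,\\ *,&t\text{ new for replica }j.\end{cases}$$

Finally, let $\mathbf X$ be the collection of the $Ka$ codewords assigned to the list entries under $S^n$.

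***Lemma 1:*** *Under uniform dirt, for every code, every replication and every $A\subseteq[K]$,*

$$I(M_A;Y^n|M_{A^c})\le\frac1b\sum_{j=1}^bI\big(M_A^{(j)};V^{(j)}\big|S^n,M_{A^c}^{(j)}\big)+\frac{H(\mathbf X)}b+n\log c\tag{8}$$

*with $c=e$. If $b<N=|\mathcal Z|$, one may instead take $c=N/(N-b)$.*

*Proof:* See the Appendix. ∎

*Remark:* The label of a new clean output is nearly uniform unless the encoders bias it by their choice of codewords. Because the messages are encoded separately, $Ka$ codewords must serve all $b$ replicas, and $b$ can be much larger than $a$. Little bias is then available to each replica.

## III. CONCLUSION

For every deterministic MAC, a uniformly random relabeling of the output leaves little more than time division, even though all transmitters know it in advance. Thus determinism and a common state do not suffice for clean writing on dirty paper. We have not determined the exact dirt-proof region, or the best dependence of the gaps on $K$. Our bounds also make no claim about restricted forms of dirt, such as additive shifts.

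# APPENDIX

Each converse combines (8) with Fano's inequality, $n\sum_{k\in A}R_k\le I(M_A;Y^n|M_{A^c})+o(n)$.

➢ ***Proof of Lemma 1:***

Let $\tilde Y^{(j)}$ be $Y^{(j)}$ with its entries at new times replaced by $*$. Let $n_j$ be the number of new times of replica $j$. Every replica has the distribution of an actual transmission, so

$$I(M_A;Y^n|M_{A^c})\le I\big(M_A^{(j)};V^{(j)},\tilde Y^{(j)}\big|M_{A^c}^{(j)}\big)+\Delta_j,\tag{A.1}$$

where

$$\Delta_j=I\big(M_A^{(j)};Y^{(j)}\big|V^{(j)},\tilde Y^{(j)},M_{A^c}^{(j)}\big).$$

The sequence $\tilde Y^{(j)}$ is a function of $(V^{(j)},S^n)$, and $S^n$ is independent of $M^{(j)}$. Hence the first term on the right of (A.1) is at most $I(M_A^{(j)};V^{(j)}|S^n,M_{A^c}^{(j)})$.

Let $W$ denote all the lists and indices, and let $\mathbf Y=(Y^{(1)},\dots,Y^{(b)})$. The pair $(W,\mathbf X)$ determines every $M^{(j)}$, $Z^{(j)}$ and $V^{(j)}$. Together with the outputs of the earlier replicas, it determines $\tilde Y^{(j)}$. Therefore

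$$\Delta_j\le\mathbb E[n_j]\log N-H\big(Y^{(j)}\big|W,\mathbf X,Y^{(1)},\dots,Y^{(j-1)}\big).$$

Let $d_t$ be the number of distinct values among $Z^{(1)}_t,\dots,Z^{(b)}_t$, and put $d=\sum_td_t=\sum_jn_j\le nb$. Summing over $j$ gives

$$\sum_j\Delta_j\le\mathbb E[d]\log N-H(\mathbf X,\mathbf Y|W)+H(\mathbf X).\tag{A.2}$$

Given $W=w$, the event $\{\mathbf X=\mathbf x,\mathbf Y=\mathbf y\}$ forces the permutation at time $t$ to take prescribed values at $d_t$ prescribed points, for every $t$. The permutations are uniform, mutually independent and independent of $W$. Thus

$$P(\mathbf x,\mathbf y|w)\le\prod_{t=1}^n\frac1{N(N-1)\cdots(N-d_t+1)}\le\Big(\frac cN\Big)^{d}.\tag{A.3}$$

The last step holds because the geometric mean of $N,N-1,\dots,N-d_t+1$ is at least $(N!)^{1/N}\ge N/e$, and also at least $N-b$.

By (A.3), $H(\mathbf X,\mathbf Y|W)\ge\mathbb E[d]\log(N/c)$. Hence the right side of (A.2) is at most $H(\mathbf X)+nb\log c$. Averaging (A.1) over $j$ proves (8). ∎

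➢ ***Proof of Theorem 1:***

Let $a$ be the power of two with $K\ell\le a<2K\ell$. Identify $[a]$ with the field $\mathbb F_a$, and choose distinct $\xi_1,\dots,\xi_K\in\mathbb F_a$. Use the $b=a^2$ index vectors

$$J^{(u,v)}=(u+\xi_1v,\dots,u+\xi_Kv),\qquad u,v\in\mathbb F_a,\tag{A.4}$$

in any fixed order. These are the words of a Reed–Solomon code of dimension two, so two different replicas share the index of at most one user. Also, $H(\mathbf X)/b\le nK\ell/a\le n$.

Let $Q_{jt}$ be the first $i<j$ with $Z_t^{(i)}=Z_t^{(j)}$, and put $Q_{jt}=0$ if there is none. Say that $(j,t)$ *belongs to user $k$* if $Q_{jt}\ne0$ and replicas $j$ and $Q_{jt}$ share the index of user $k$. A pair belongs to at most one user. Hence the numbers

$$\lambda_k=\frac1{nb}\sum_{j,t}\Pr\{(j,t)\text{ belongs to user }k\}$$

have sum at most one.

Fix $j$ and $k$, and let $G$ consist of all list entries except the one that user $k$ sends in replica $j$. Since $M_k^{(j)}$ is independent of $(S^n,G)$,

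$$I\big(M_k^{(j)};V^{(j)}\big|S^n,M_{-k}^{(j)}\big)\le H\big(V^{(j)}\big|S^n,G\big)\le\sum_t\Big[\log b+H\big(V_t^{(j)}\big|S^n,G,Q_{jt}\big)\Big].\tag{A.5}$$

There are three cases for the value of $Q_{jt}$.

- If $Q_{jt}=0$, then $V^{(j)}_t=*$.
- If $Q_{jt}\neq0$ and $(j,t)$ does not belong to user $k$, then $(S^n,G)$ determines all inputs of replica $Q_{jt}$, and therefore $V_t^{(j)}$.
- If $(j,t)$ belongs to user $k$, then $(S^n,G)$ determines the other users' inputs in replica $j$, so $V^{(j)}_t$ has at most $m_k$ possible values.

Lemma 1 with $A=\{k\}$ now gives

$$R_k\le\lambda_k\log m_k+2\log a+1+\log e+o(1).$$

We have $2\log a+1+\log e<2\log(K\ell)+5$. Passing to a subsequence of codes along which $\lambda$ converges, and increasing the limit to a probability vector, proves (3). ∎

➢ ***Proof of Theorem 2:***

*Converse part.* Take $a=Km$ and $b=K^2m\ell$, and let the index vectors be independent and uniform on $[a]^K$. Then $H(\mathbf X)/b\le n$. Lemma 1 with $A=[K]$ gives

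$$\sum_kR_k\le\frac1{nb}\sum_{j,t}H\big(V_t^{(j)}\big|S^n\big)+1+\log e+o(1).\tag{A.6}$$

Fix $t$ and condition throughout on $S^n=s^n$. Let $X_k$ and $Z$ denote the inputs and the clean output of one replica at time $t$. Let $P$ be the law of $Z$, and let $\hat P$ be its conditional law given the lists $L_1,\dots,L_K$. The pairs $(L_k,X_k)$ are independent across users, so

$$\mathbb E\,D(\hat P\|P)=\sum_kI(Z;L_k|L_1,\dots,L_{k-1})\le\sum_kI(Z;L_k|X_{-k}).$$

Given $X_{-k}$, the output $Z$ is a uniformly chosen one of $a$ i.i.d. samples from a law $Q$ on at most $m$ points. Let $\hat Q$ be their empirical law. As in the bias bound for empirical entropy [13], Jensen's inequality gives

$$\mathbb E\,D(\hat Q\|Q)\le\log\sum_{z:Q(z)>0}\frac{\mathbb E\,\hat Q(z)^2}{Q(z)}\le\log\Big(1+\frac{m-1}a\Big)\le\frac{\log e}K.$$

Consequently,

$$\mathbb E\,D(\hat P\|P)\le\log e.\tag{A.7}$$

Given the lists, $Z_t^{(1)},\dots,Z_t^{(b)}$ are i.i.d. with law $\hat P$. Bound $H(V_t^{(j)})$ by the cross-entropy against the law with mass $1/2$ at $*$ and mass $P(z)/2$ at $z$. This yields

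$$\frac1b\sum_jH\big(V_t^{(j)}\big)\le1+\mathbb E\sum_z\hat P(z)\,\psi\big(\hat P(z)\big)\Big[\log\frac1{\hat P(z)}+\log\frac{\hat P(z)}{P(z)}\Big].\tag{A.8}$$

Here, using $(1-p)^b\le1/(1+bp)$,

$$\psi(p)=\frac1b\sum_{j=1}^b\big(1-(1-p)^{j-1}\big)=1-\frac{1-(1-p)^b}{bp}\le\frac{bp}{1+bp}.$$

Let $\beta=(\log e)/e<1$, so that $\log x\le\beta x$ for all $x>0$. Put $w=bp$, $v=\frac12\log b$ and $\Lambda=\log(b/v)$. Then $\Lambda=2v-\log v\ge\beta v$, and

$$\psi(p)\log\frac1p\le\frac w{1+w}\Big(\Lambda+\log\frac vw\Big)\le\frac{w\Lambda+\beta v}{1+w}\le\Lambda=\log\frac b{\log b}+1.\tag{A.9}$$

Since $0\le\psi\le1$, the second logarithm in (A.8) contributes at most the expectation of

$$\sum_z\hat P\Big[\log\frac{\hat P}P\Big]^+=D(\hat P\|P)+\sum_z\hat P\Big[\log\frac P{\hat P}\Big]^+\le D(\hat P\|P)+\beta.\tag{A.10}$$

By (A.6)–(A.10), the sum rate is at most $\log(b/\log b)+3+\beta+2\log e$. The constant is less than 7, which proves (4). Since $\log b\ge\log\ell$, the upper bound in (5) follows for $\mathcal C_u$, and hence for $\mathcal C_*$.

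*Direct part.* Let $\mu\ge2$ be an integer, and let $\Omega$ be a set of size $\mu^{K+1}$. Each input is a subset of $\Omega$ of size $\mu^{K-1}$. If the $K$ inputs have exactly one common element, and every $K-1$ of them have at most $\mu$ common elements, then $f$ outputs the common element. Otherwise $f$ outputs an erasure symbol. Thus

$$m\le\mu+1,\qquad\log|\mathcal X_k|\le(K+1)\mu^{K-1}\log\mu.\tag{A.11}$$

Consider any reversible dirt, and draw a map $g:\mathcal Y\to[\mu]^K$ uniformly at random. Call $s$ *good* if $g\circ\pi_s$ maps $\Omega$ onto $[\mu]^K$. Because $\pi_s$ is injective, each $s$ fails to be good with probability at most

$$\mu^K(1-\mu^{-K})^{\mu^{K+1}}\le\mu^Ke^{-\mu}=:\epsilon.$$

Fix a map $g$ for which $S$ is good with probability at least $1-\epsilon$.

For each good $s$ and each $u\in[\mu]^K$, fix an element $\omega_s(u)\in\Omega$ with $g(\pi_s(\omega_s(u)))=u$. To send the letter $u_k\in[\mu]$ in a good state $s$, user $k$ transmits the set

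$$\{\omega_s(u'):u'\in[\mu]^K,\ u'_k=u_k\}.$$

In other states it transmits a fixed input. In a good state, any $K-1$ of these sets have exactly $\mu$ common elements, and all $K$ have only $\omega_s(u)$ in common. Hence $g(Y)=u$.

This creates a memoryless MAC from $(U_1,\dots,U_K)$ to $g(Y)$. With independent uniform letters, Fano's inequality gives $I(U_k;g(Y))\ge(1-\epsilon)\log\mu-1$. All users achieve this rate simultaneously by separate decoding. The rate does not depend on the dirt, so the corresponding tuple lies in $\mathcal C_*(f)$ for large $\mu$. Its sum exceeds $\log m$ by at least $(K-1)\log\mu-O_K(1)$.

For large $q$, take the largest $\mu$ with $(K+1)\mu^{K-1}\log\mu\le\log q$. Then $\mu\le\log q$ and $(K+1)(\mu+1)^{K-1}\log(\mu+1)>\log q$. Therefore

$$(K-1)\log\mu\ge\log\log q-\log\log\log q-O_K(1).$$

This proves the lower bound in (5) for $\mathcal C_*$, and hence for $\mathcal C_u$. ∎

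➢ ***Proof of Theorem 3:***

The upper bound in (6) follows from (4), because $m=q$ and $\log(K^2q\ell)\ge\ell$.

*Strict lower bound.* Use two phases, of lengths $n$ and $\lfloor\rho n\rfloor$. In the second phase, all users send uncoded message symbols. In the first phase, they convey the states of the second phase, which all of them know, while user 1 also sends data.

Assign to each state sequence of the second phase an independent uniform codeword $u^n\in\mathcal Z^n$. Independently, hash $\mathcal Z^n$ uniformly into $2^{nR}$ bins, where $R<\log q$. At time $t$ of the first phase, users $2,\dots,K$ send their coordinates of $\pi_{S_t}^{-1}(u_t)$.

User 1 can then produce $q^n$ different output sequences. By the law of large numbers, a fraction $1-o(1)$ of them agree with $u^n$ in at least $3n/(4q)$ positions. With probability tending to one, such a sequence lies in the bin indexed by its message, and user 1 produces it. The receiver reads the bin and looks for a codeword with that many agreements.

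A wrong codeword agrees with the output independently at each time, with probability $q^{-K}<3/(4q)$. By the Chernoff and union bounds, the states of the second phase are decoded reliably for some $\rho>0$ that does not depend on $R$. Letting $R\to\log q$ gives

$$C_\Sigma\ge\frac{1+\rho K}{1+\rho}\log q>\log q.$$

*Vanishing gap.* Let $q$ be large, let $B$ be the power of two with $\frac12q^{\delta/4}<B\le q^{\delta/4}$, and put $a=B^2$. Use the index vectors (A.4) with all $u\in\mathbb F_a$ but only $K+1$ values of $v$, so that $b=(K+1)a$. Order the replicas in $K+1$ *rounds*, one for each value of $v$. For each $k$, a replica shares the index of user $k$ with exactly one replica in each earlier round, and with no other replica in its own round. In Lemma 1, take $c=N/(N-b)$, so that $\log c=O_K(1/B)$.

Fix $t$ and $s^n$. The symbols produced at time $t$ by the list entries are then independent, and those of user $k$ have a common law $p_k$. Call a symbol $x$ of user $k$ *heavy* if $p_k(x)\ge B^{-1}$, and *light* if $p_k(x)<B^{-3}$. A symbol may be neither.

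For the input $X\sim\prod_kp_k$ of one replica, let $\nu$ be the number of coordinates that are not heavy. Let $T_k=*$ if $X_k$ is light, and $T_k=X_k$ otherwise. Define

$$\alpha_k=\Pr\{X_k\text{ light}\},\quad\theta_k=\sum_{x\text{ heavy}}p_k(x)^2,\quad\kappa=\sum_k\alpha_k\prod_{l\ne k}\theta_l,\quad\eta=1-\kappa.$$

Since $\theta_k\le1-\alpha_k$, the number $\kappa$ is at most the probability that exactly one coordinate is light. Let $\varphi(x)=x\log(eB^3/x)$, with $\varphi(0)=0$. This function is increasing and subadditive on $[0,B^3]$, and it dominates the binary entropy function.

*Step 1: The entropy of $T_l$.* For each $l$, write

$$\kappa=\alpha_l\prod_{k\ne l}\theta_k+\theta_l\sum_{k\ne l}\alpha_k\prod_{k'\ne k,l}\theta_{k'}.$$

The coefficients of $\alpha_l$ and $\theta_l$ are at most the probabilities that, respectively, none and exactly one of the other coordinates is light. Hence $\kappa\le\max(\alpha_l,\theta_l)$. If heavy symbols exist, $\theta_l$ is at most the largest probability of one; otherwise $\theta_l=0$. So $T_l$ has a value of probability at least $1-\eta$. It has at most $B^3$ other values, which gives

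$$H(T_l)\le\varphi(\eta).\tag{A.12}$$

*Step 2: The entropy of $V^{(j)}_t$.* Let $X$ be the input of replica $j$, and let $E$ be the event that $t$ is old for it. Let $E_1\subseteq E$ be the event that, for some $k$, the symbol $X_k$ is light, all other coordinates are heavy, and an earlier replica sharing the index of user $k$ has the same input. Such an earlier replica uses different list entries for all other users. Hence

$$\Pr(E_1)=0\ \text{ in round 1},\qquad\Pr(E_1)=\kappa\ \text{ in round 2},$$

$$\kappa\le\Pr(E_1)\le\Pr\{\nu=1\}\ \text{ in the remaining }K-1\text{ rounds}.\tag{A.13}$$

Suppose that $E$ occurs and some $X_k$ is light, but $E_1$ does not occur. Then at least one of the following happens.

- Another entry of list $k$ produces the same light symbol. Over all $k$, this has probability at most $KaB^{-3}=K/B$.
- For some $l\ne k$, the symbol $X_l$ is not heavy and is repeated by one of the at most $K$ earlier replicas sharing the index of user $k$. Over all $k$ and $l$, this has probability at most $K^2(K-1)/B$.

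The total probability is at most $\varepsilon=K^3/B$.

In round 1 we therefore have $\Pr(E)\le\eta+\varepsilon$. In later rounds, (A.13) gives $\Pr(E^c)\le\eta$. In both cases $H(\mathbf 1_E)\le\varphi(\eta)+\varphi(\varepsilon)$. The variable $V_t^{(j)}$ is determined by $\mathbf 1_E$, by $T_1,\dots,T_K$ and, when $E$ occurs, by the light symbols. Thus

$$H\big(V_t^{(j)}\big)\le(K+1)\varphi(\eta)+\varphi(\varepsilon)+\big(\Pr(E_1)+K\varepsilon\big)\log q.$$

Averaging over the replicas with (A.13), we obtain

$$\frac1b\sum_jH\big(V_t^{(j)}\big|S^n=s^n\big)\le(K+1)\varphi(\eta)+\frac{\kappa+(K-1)\Pr\{\nu=1\}}{K+1}\log q+O_K\Big(\frac{\log q}B\Big).\tag{A.14}$$

*Step 3: The entropy of $\mathbf X$.* Now let $S^n$ be random, and write $\eta_t$ and $\nu_t$ to show the time. For each $(k,t)$, let $\mathbf T$ be the vector of the $a$ symbols of list $k$ at time $t$, with those that are not heavy replaced by $*$.

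Given $S^n$, the entries of $\mathbf T$ are i.i.d., and each is a function of a copy of $T_k$. By (A.12), $H(\mathbf T|S^n)\le a\,\mathbb E\varphi(\eta_t)$. Given its type, $\mathbf T$ is uniform over its rearrangements, whatever the value of $S^n$. At most $B$ symbols are heavy, so the type is specified by $B$ symbol–count pairs. Hence $I(\mathbf T;S^n)\le B\log(q(a+1))$.

Each $*$ costs at most $\log q$ further bits. Summing over $(k,t)$ and dividing by $b=(K+1)B^2$ gives

$$\frac{H(\mathbf X)}b\le\sum_t\mathbb E\Big[\varphi(\eta_t)+\frac{\nu_t}{K+1}\log q\Big]+n\,O_K\Big(\frac{\log q}B\Big).\tag{A.15}$$

*Step 4: Combining the bounds.* We always have $\nu+(K-1)\mathbf 1\{\nu=1\}\le K$. Substituting (A.14) and (A.15) in (8) with $A=[K]$ therefore yields

$$C_\Sigma\le\log q+\max_{0\le\eta\le1}\Big[(K+2)\varphi(\eta)-\frac{\eta\log q}{K+1}\Big]+O_K\Big(\frac{\log q}B\Big).$$

The bracket equals $(K+2)\,\eta\log(eB^3q^{-\delta}/\eta)$. It is largest at $\eta=B^3q^{-\delta}\le q^{-\delta/4}$, where it is at most $(K+2)q^{-\delta/4}\log e$. This proves (7). The simplex $\sum_kR_k\le\log q$ is achievable by Proposition 1. ∎
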